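# Stagewise Stochastic Gradient Methods with the Optimal Condition-Number Exponent in Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a smooth objective that meets the Polyak–Łojasiewicz (PL) condition, the stagewise method of Jia and Cui reaches $\mathbb E\|\nabla F\|^2\le\epsilon$ with leading complexity $\kappa\sigma^2/\epsilon$, where $\kappa$ is the condition number and $\sigma^2$ bounds the variance. The factor $\kappa$ is known to be necessary in high dimension and removable, up to logarithms, in dimension at most three. In dimension four, Ou and Wang placed it between $1$ and $\kappa^{1/2}$. We show that it is $\kappa^{q+o(1)}$, where
$$q=\frac{7\sqrt{29}-37}{4}=0.17403\ldots$$
The upper bound is attained by a stagewise method. The lower bound holds for every randomized method, already with Gaussian noise. The same exponent governs the search for stationary points in dimension four without the PL condition.

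**Keywords:** stagewise method; Polyak–Łojasiewicz condition; oracle complexity; nonconvex

**MSC:** 90C26; 90C15; 90C60

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^d}F(x),\tag{1}$$
where $F$ is smooth, possibly nonconvex, and accessible through unbiased stochastic gradients of variance at most $\sigma^2$. Empirical risk minimization with one random sample per query is the standard example.

Let $L$ be the smoothness constant, $\mu$ the PL modulus, and $\kappa=L/\mu$. Jia and Cui [1] run the method of Ghadimi and Lan [2] in stages and call the result S-RSAG. Their Theorem 1(1) gives complexity $O(L/(\mu\epsilon))$ for reaching $\mathbb E\|\nabla F\|^2\le\epsilon$. With the variance displayed, its leading term is $\kappa\sigma^2/\epsilon$. Estimating a single gradient to this accuracy takes only about $\sigma^2/\epsilon$ queries. We ask how much of the remaining factor $\kappa$ is needed.

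### 1.1. Related Works

Karimi et al. [3] analyze gradient methods under the PL condition. Building on Arjevani et al. [4], Masiha et al. [5] and Ou and Wang [6] proved that the factor $\kappa$ is necessary when the dimension is large. Under the same assumptions, its exponent can therefore be lowered only by using the dimension.

For exact oracles, low-dimensional methods were developed by Vavasis [7], Bubeck and Mikulincer [8], and Hollender and Zampetakis [9]. Recent lower bounds in fixed dimension appear in [10,11].

The closest work is [6], which combines gradient-flow trapping with stochastic line integrals shared along a dyadic tree. For bounded variance, it removes the polynomial dependence on $\kappa$ from the noise term when $d\le3$. For $d=4$ it obtains $\tilde O(\kappa^{1/2}\sigma^2/\epsilon+\kappa^{3/2})$, and it leaves open whether the extra factor is necessary.

We use several existing ideas. Shared line integrals come from [6], and traps from [7–9]. Sampling before descending goes back to Aldous [12], and subdivision in local search to Llewellyn et al. [13]. Lemma A2 is an elementary form of the relation between percolation and capacity found by Lyons [14]. Resampling the tail of a hidden path follows Aaronson [15]. Recursive hidden rooms analyzed by resampling appear, for exact oracles, in [11].

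### 1.2. Contributions

- For $d=4$, we give a stagewise method with noise term $\kappa^{q+o(1)}\sigma^2/\epsilon$. This improves the exponent $1$ of [1] and the exponent $1/2$ of [6].
- We prove that no method has a smaller exponent.
- Without the PL condition, we show that the complexity of reaching $\|\nabla F\|^2\le\epsilon$ in $\mathbb R^4$ is $\epsilon^{-1-q+o(1)}$ when the other parameters are fixed and positive.

Section 2 fixes notation, and Section 3 presents the method and the results. Sections 4 and 5 contain the discussion and conclusions. The proofs are in Appendix A.

## 2. Notions and Preliminaries

The norm is Euclidean and $F^*=\inf F$. We call $F$ *$L$-smooth* if $\nabla F$ is $L$-Lipschitz. It meets the PL condition with modulus $\mu\le L$ if
$$2\mu(F(x)-F^*)\le\|\nabla F(x)\|^2\quad\text{for all }x.\tag{2}$$
A query at $x$ returns a vector $g$ such that, conditionally on the past,
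$$\mathbb Eg=\nabla F(x),\qquad \mathbb E\|g-\nabla F(x)\|^2\le\sigma^2.\tag{3}$$
We use neither function values nor the gradient bound assumed in [1].

Let $\lambda=(27-5\sqrt{29})/4\approx0.018544$, a root of $4\lambda^2-54\lambda+1$. Put
$$q=\frac{1-7\lambda}5,\qquad p=q-\lambda,\qquad b=\frac pq,\qquad \rho=\frac{9-8\lambda}{10},\qquad \nu=2\rho+\lambda .$$
To six decimals, these are $0.174038$, $0.155494$, $0.893449$, $0.885165$ and $1.788874$. Substitution gives
$$3\rho-\tfrac52=p,\qquad 2-4\lambda-2\rho=p,\qquad \rho=b\left(1-\tfrac\lambda2\right),\qquad 4\rho-b(2+\nu)=p.\tag{4}$$

Cubes are closed and axis-parallel. The *capacity* of $E\subset\mathbb R^4$ at tolerance $h$ is
$$\operatorname{cap}_h(E)=\inf\Big\{\sum_jr_j^2:\ E\text{ is covered by cubes with sides }r_j\ge\sqrt h\Big\}.$$
It is monotone and subadditive in $E$. For $h'\ge h$ we have $\operatorname{cap}_h\le\operatorname{cap}_{h'}\le(h'/h)\operatorname{cap}_h$.

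## 3. Stagewise Algorithm Development

### 3.1. Development of the Method

Each stage halves the squared gradient norm, as in [1]. The difference lies in the inner method, which has three parts.

1. Sampling along a random tree finds a level below which the sublevel set has small capacity.
2. A sublevel set of small capacity is crossed by exploring only the boundaries of the cubes that it fills.
3. Regions that would be expensive to cross are detected from a distance at low accuracy, and only these are sampled at high accuracy.

Applied recursively, these give the following result.

**Proposition 1.** *Let $\eta>0$ and $H\ge2$. Let $F:\mathbb R^4\to\mathbb R$ be $1$-smooth, with $F(x)-F^*<H$. Under (3), there is a method that makes at most $C_\eta H^{q+\eta}(\sigma^2+H)$ queries and, with probability at least $3/4$, returns $z$ with $\|\nabla F(z)\|\le4$ and $\|z-x\|\le C_\eta H$.*

**Algorithm 1** Stagewise method.

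1. **Input:** $x=x_0$, a bound $\epsilon_0\ge\|\nabla F(x_0)\|^2$, and $\epsilon,L,\mu,\sigma,\eta$. Set $H=37\kappa$.
2. **For** $i=\lceil\log_2(\epsilon_0/\epsilon)\rceil,\dots,1,0$:
   - Set $\gamma^2=2^{i-1}\epsilon/36$ and $G(u)=L\gamma^{-2}F(x+\gamma u/L)$.
   - Apply Proposition 1 to $G$ from $u=0$, independently $\lceil C'_\eta(i+\log2\kappa)\rceil$ times.
   - At each output with $\|u\|\le C_\eta H$, estimate $\nabla G(u)$ to within $1$ by coordinatewise medians of means.
   - If some estimate has norm at most $5$, replace $x$ by $x+\gamma u/L$ for that $u$.
3. **Output:** $x$.

### 3.2. Theoretical Aspects of the Method

**Theorem 1.** *Suppose that $F:\mathbb R^4\to\mathbb R$ is $L$-smooth and that (2) and (3) hold. For every $\eta>0$ and $0<\epsilon\le\epsilon_0$, Algorithm 1, run with parameter $\eta/2$, returns $\hat x$ with*
$$\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon,\qquad\text{and hence}\qquad\mathbb E[F(\hat x)-F^*]\le\frac{\epsilon}{2\mu}.$$
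*Its number of queries is at most*
$$C_\eta\,\kappa^{q+\eta}\left(\frac{\sigma^2}{\epsilon}+\kappa\log^2\frac{2\epsilon_0}{\epsilon}\right).$$

Proposition 1 and Theorem 1 are proved in Appendix A.1.

**Remark 1.** The first term dominates as $\epsilon\to0$. Table 1 compares it with earlier bounds. Function-value guarantees are converted using the accuracy $\epsilon/(2\mu)$.

**Table 1.** The factor multiplying $\sigma^2/\epsilon$, with logarithms omitted.

| Source | Dimension | Upper bound | Lower bound |
|---|---|---|---|
| S-RSAG [1] | any | $\kappa$ | |
| [5,6] | large | $\kappa$ | $\kappa$ |
| [6] | $d\le3$ | $1$ | $1$ |
| [6] | $d=4$ | $\kappa^{1/2}$ | $1$ |
| Theorems 1 and 2 | $d=4$ | $\kappa^{q+o(1)}$ | $\kappa^{q-o(1)}$ |

### 3.3. Optimality of the Exponent

**Theorem 2.** *For every $\eta>0$ there are $c_\eta,C_\eta>0$ with the following property. Let $\kappa\ge C_\eta$, $\sigma>0$ and $\epsilon_0\ge C_\eta\epsilon$. Let the oracle add independent $\mathcal N(0,\sigma^2I/4)$ noise to each gradient. Suppose that a randomized method with $N$ queries achieves $\mathbb E[F(\hat x)-F^*]\le\epsilon/(2\mu)$ for every $L$-smooth $F$ on $\mathbb R^4$ that satisfies (2) and $\|\nabla F(0)\|^2\le\epsilon_0$. Then*
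$$N\ge c_\eta\,\kappa^{q-\eta}\,\frac{\sigma^2}{\epsilon}.$$

Theorem 2 is proved in Appendix A.2.

**Remark 2.** By (2), the lower bound also applies to the gradient criterion. For both criteria, the optimal complexity is therefore $\kappa^{q+o(1)}\sigma^2/\epsilon$ once $\epsilon$ is small enough that $\sigma^2/\epsilon\ge\kappa\log^2(2\epsilon_0/\epsilon)$ and Theorem 2 applies.

**Corollary 1.** *Drop (2), and assume instead that $F(x_0)-F^*\le\Delta$, with $L\Delta/\epsilon\ge C_\eta$. In $\mathbb R^4$, the optimal number of queries for reaching $\|\nabla F\|^2\le\epsilon$ with probability $3/4$ lies between*
$$c_\eta(L\Delta/\epsilon)^{q-\eta}\,\frac{\sigma^2}{\epsilon}\qquad\text{and}\qquad C_\eta(L\Delta/\epsilon)^{q+\eta}\,\frac{\sigma^2+L\Delta}{\epsilon}.$$

## 4. Discussion

The results concern the oracle model (3). They do not cover finite sums small enough for exact gradients to be affordable. The method has large constants and is not intended for practical training, so we report no experiments.

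Several inequalities in the upper bound are specific to $d=4$, and we do not determine the exponent for $d\ge5$. We also do not determine the factor $\kappa^{o(1)}$ or the best noise-free term.

## 5. Conclusions

In dimension four, the factor $\kappa$ in the stagewise bound of [1] can be replaced by $\kappa^{q+o(1)}$ with $q=(7\sqrt{29}-37)/4$, and by no smaller power. This answers the question of [6] for bounded variance in the first dimension where it arises.

## Appendix A

### Appendix A.1. Proofs of Proposition 1 and Theorem 1

Let $F$ be $1$-smooth. All tolerances lie in $[1,H]$, and all lengths are polynomial in $H$. The symbol $\tilde O$ hides powers of $\log H$ and constants, both of which may depend on $\eta$.

We charge each operation a *cost*, one unit of which pays for $\tilde O(\sigma^2+H)$ queries. Estimates and sampling events below can be made to fail with conditional probability $H^{-A}$, for any constant $A$, at logarithmic expense. A run cut off at polynomial cost contains polynomially many of them, so we assume that none fails.

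To run procedures *in parallel* means to advance them at equal rates of cost and keep the first result. Running $O(\log H)$ independent copies in this way turns an expected cost bound into a high-probability bound.

#### Surveys and percolation

Given a *root* cube whose side is a power of two, its *pixels* at tolerance $h$ are its dyadic subcubes with side in $(\sqrt h/2,\sqrt h]$. To *survey* a pixel from $x$ is to approximate $F-F(x)$ uniformly on it to within $h$.

**Lemma A1.** *A family of pixels can be surveyed from a point at distance $R$ from the root at cost $(R^2+\sum_Q\operatorname{side}(Q)^2)/h^2$. The sum is over the dyadic cubes containing a pixel of the family. The family may be chosen adaptively.*

**Proof.** Integrate stochastic gradients along a segment of length at most $r$, using $n$ equally spaced points. The quadrature error is at most $r^2/n$, and the noise has variance at most $\sigma^2r^2/n$. For $r\ge\sqrt h/2$, medians therefore give accuracy $h/(C\log H)$ from $\tilde O((\sigma^2+h)r^2/h^2)$ queries.

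Join $x$ to the center of the root, each relevant center to its relevant children's centers, and each pixel's center to its vertices. Estimate each difference once. This gives the vertex values to within $h/2$. Multilinear interpolation adds an error of at most $4\cdot h/8$. □

A *percolation* retains the root and, recursively, each of the 16 children of a retained cube independently with probability $1/4$. In a root of side $\ell$, a cube of side $r$ survives with probability $(r/\ell)^2$. Surveying the surviving pixels from a point of the root thus has expected cost $\tilde O(\ell^2/h^2)$.

**Lemma A2.** *For a subset $E$ of the root, the probability that some surviving pixel meets $E$ lies between $c\operatorname{cap}_h(E)/(\ell^2\log H)$ and $C\operatorname{cap}_h(E)/\ell^2$.*

**Proof.** The upper bound is a union bound over a cover.

For the lower bound, cover the pixels of $Q$ that meet $E$ by dyadic cubes. Let $\delta(Q)$ be the least sum of squared sides, divided by $\operatorname{side}(Q)^2$. Then $\delta(Q)=\min\{1,\frac14\sum_{Q'}\delta(Q')\}$, with the sum over children. The hitting probability $P(Q)$ of a percolation started at $Q$ is at least $s/(1+s)$, where $s=\frac14\sum_{Q'}P(Q')$. Induction on the height $k$ gives $P(Q)\ge\delta(Q)/(k+1)$. □

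#### Procedures and the induction statement

A *procedure* receives a known open set $\Omega$ and a point $x\in\Omega$. It works within a stated distance of $x$, its *radius*. We require $F>F(x)$ on the part of $\partial\Omega$ within that radius. The procedure either *halts* the whole algorithm at a point with $\|\nabla F\|\le4$, or returns $z\in\Omega$ with $F(z)\le F(x)-g$. We call $g$ its *gain*.

Current values never increase, so the requirement on $\Omega$ passes to subroutines. Write
$$S_t=\{z\in\Omega:F(z)\le t\},$$
$$\mathcal C(x;a,c,R)=\{z\in\Omega:\|z-x\|\le R,\ F(z)+c\|z-x\|\le F(x)+a\}.$$

**Statement $\mathsf P(e)$.** For some constant $C_0$ and every $h\in[1,H]$, there are two procedures:

- $\mathrm{Descend}(h)$ has gain $h$, radius $C_0h$ and cost $\tilde O(h^{q+e})$.
- $\mathrm{Cross}(h)$ has gain $h^{1.01}$ and radius $C_0h^{1.01}$. Its cost is $\tilde O(h^{q+e})$ whenever $\operatorname{cap}_h\mathcal C(x;5h,1/C_0,C_0h^{1.01})\le h^\nu$.

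Here and below, capacity conditions affect only cost, never correctness.

To verify $\mathsf P(1)$, estimate the gradient to within $1$, at unit cost. Halt if the estimate has norm at most $3$. Otherwise take a unit step against it. Along this segment $F$ decreases at rate at least $1$, so the segment stays in $\Omega$. Repeating this gives both procedures.

We will show that $\mathsf P(e)$ implies $\mathsf P((1-c')e)$ for $0<e\le1$, where $c'>0$ is absolute. Assume $\mathsf P(e)$ from now on.

#### Sampling and flooding

**Lemma A3 (sampling).** *Let $\mathcal Q$ be a root of side $\ell$ at distance $R$ from $x$. Let $h\le T\le\ell^2$, $v>0$, $c\ge0$ and $\varphi=F+c\|\cdot-x\|$. Put*
$$s=\sup\{t:\operatorname{cap}_h(\Omega\cap\mathcal Q\cap\{\varphi\le t\})\le v\},\qquad w=\operatorname{cap}_T(S_{F(x)+2T}\cap\mathcal Q).$$
*One can find $z\in(\Omega\cap\mathcal Q)\cup\{x\}$ with $\varphi(z)\le\min\{F(x),s+4h\}$ at cost*
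$$\tilde O\left(\frac{\ell^4}{T^2v}+\frac{w^2}{vh^2}+\frac{\ell^2}{h^2}\sqrt{\frac wv}+\frac{R^2}{h^2}\right).\tag{A1}$$
*If $h=T$, the two middle terms can be omitted.*

**Proof.** If $v\ge\ell^2$, then $s=\infty$ and we return $x$. Otherwise draw $\tilde O(\ell^2/v)$ percolations down to the pixels of tolerance $h$. Survey the ancestors of the surviving pixels at tolerance $T$. Keep a fine pixel if its ancestor has estimate at most $T$ somewhere in $\Omega$.

Survey the kept pixels at tolerance $h$; this is unnecessary if $h=T$. On their intersection with $\Omega$, minimize the estimate of $\varphi-F(x)$ to within $h$. Return that point if its estimate is at most $-h$, and return $x$ otherwise.

If $s+h\le F(x)$, Lemma A2 gives a surviving pixel that meets $\Omega\cap\{\varphi\le s+h\}$. This pixel is kept, so $\varphi(z)\le s+4h$. If $s+h>F(x)$, the conclusion is immediate.

The coarse surveys give the first term of (A1). Put $A=S_{F(x)+2T}\cap\mathcal Q$. For $r\ge\sqrt T$, intersecting a cover of $A$ with the dyadic $r$-cubes gives
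$$\sum_{\operatorname{side}(Q)=r}\operatorname{cap}_T(A\cap Q)\le C(w+w^2/r^2).$$
By Lemma A2, the expected number of $r$-cubes containing a kept pixel is $\tilde O((w+w^2/r^2)/v)$. This also holds for $r<\sqrt T$, because the coarse pixels meeting $A$ have total volume $O(w^2)$. The number is always at most $(\ell/r)^4$. Multiply by $r^2/h^2$ and use $\min\{wr^2/v,\ell^4/r^2\}\le\ell^2\sqrt{w/v}$. □

We often use Lemma A3 in the following way, which we call *preparation*. Suppose that we want gain $g\ge h$ and have an inner procedure with gain $h$ and radius $O(h)$. Take a constant $c>0$ so small that this radius is at most $h/(2c)$. Take $R=O(g)$ with $R\ge10g/c$.

Apply Lemma A3 with target $v$ in a root of side $O(R)$ containing the ball of radius $4R$ about $x$. If the result is at distance at least $2R$, we have gained $g$ and return at once. Otherwise call the inner procedure 20 times. Each call lowers $\varphi$ by at least $h/2$, so the final point $x'$ has $\varphi(x')\le s-6h$ and $\|x'-x\|\le3R$. Hence
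$$\operatorname{cap}_h\mathcal C(x';5h,c,R)\le v.\tag{A2}$$
The constants $1/c$ and $R/g$ can be as large as the subsequent operations require.

**Lemma A4 (flooding).** *Let $Q$ be a cube of side $\ell$, and let $\ell\le h\le\ell^2$. There is a procedure with gain $\ell$, working in a concentric root $\mathcal Q$ of side $O(\ell)$, that can be called repeatedly at points $x^1,\dots,x^n\in Q$ of decreasing value. Calls may be interrupted. With $w=\operatorname{cap}_h(S_{F(x^1)+2h}\cap\mathcal Q)$, their total cost is $\tilde O(n+\Phi)$, where*
$$\Phi(w,h,\ell)=\frac{w^{3/2}}{h^{5/2}}+\frac{\ell^{4/3}w^{2/3}}{h^{7/3}}+\frac{w^3}{\ell^{11/2}}+\left(\frac{w}{\ell\sqrt h}\right)^{1/3}.\tag{A3}$$
*This excludes a possible final phase. That phase always halts, and it costs $\tilde O(h^{q+e})$ plus $\tilde O(1)$ times the cost already spent.*

**Proof.** *Exploration.* All surveys are made from $x^1$, and all data are kept between calls. Call a pixel *low* if its estimate at tolerance $h$ is at most $h$ somewhere in $\Omega$. Every surveyed pixel meeting $S_{F(x^1)}$ is low. Every low pixel meets $E=S_{F(x^1)+2h}\cap\mathcal Q$.

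Let $a$ be the pixel side. We select some low pixels as *seeds*. A dyadic cube of side $r$ is *saturated* once it contains $(r/a)^2$ seeds. Let $U$ be the union of the saturated cubes. Whenever a cube becomes saturated, survey all pixels meeting its boundary.

At a call from $x$, make a pixel containing $x$ a seed, unless it lies in $U$. Then, while some low pixel touches $U$ without lying in $U$, make it a seed. At the end, $x\in\operatorname{int}U$, and $F>F(x^1)$ on $\Omega\cap\partial U\cap\operatorname{int}\mathcal Q$.

No dyadic $r$-cube ever holds more than $(r/a)^2$ seeds. Comparison with a cover of $E$ shows that there are $O(w/h)$ seeds. At each level, the saturated cubes therefore satisfy $\sum r_j^2=O(w)$. Over all levels,
$$\sum r_j^3=O(w^{3/2}),\qquad\sum r_j=O(w/\sqrt h).$$
The boundaries of the saturated cubes of side at least $r$ meet $O(w^{3/2}/r^3)$ dyadic $r$-cubes. Since $U$ has at most $n$ components, the smaller saturated cubes meet
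$$O\big(\min\{n+w/(r\sqrt h),\ (\ell/r)^4\}\big)$$
such cubes. Lemma A1 gives the cost $\tilde O(n)$ and the first two terms of (A3).

*Exit.* At the first call, choose a *cut* $\Sigma$, the boundary of a cube concentric with $Q$. Its half-side is uniform in $[(5C_0+1)\ell,(5C_0+2)\ell]$. The root is taken large enough to contain it in its interior.

Survey the pixels of $U$ meeting $\Sigma$; the preceding count covers this cost. Then survey, at tolerance $\ell$, the part of $\Sigma$ lying in the low pixels of $U$. Also estimate $F(x)-F(x^1)$ to within $\ell$. If a finely surveyed $z\in\Omega$ has estimated $F(z)-F(x)\le-3\ell$, return it.

To bound the fine survey, fix a cover of $E$ with $\sum r_j^2\le2w$. Enlarge its cubes threefold, so that they contain all low pixels. Cube $j$ meets $\Sigma$ with probability $O(r_j/\ell)$. By a union bound and Markov's inequality, the following holds with probability at least $1/2$. No cube with $r_j>Cw/\ell$ meets $\Sigma$, and those that do meet it number $O(w/(\ell\sqrt h))$ and have $\sum r_j^3=O(w^3/\ell^3)$.

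The fine survey then uses
$$O\big(\min\{(\ell/r)^3,\ w/(\ell\sqrt h)+w^3/(\ell r)^3\}\big)$$
cubes of side $r$. At cost $r^2/\ell^2$ each, this gives the last two terms of (A3). The good event depends only on $E$ and $\Sigma$, so it serves all calls. We run $O(\log H)$ copies with independent cuts in parallel.

*Final phase.* If no point was returned, then $F>F(x)-5\ell$ on $\Omega\cap U\cap\Sigma$. Call $\mathrm{Descend}(\ell)$ five times in $\Omega\cap\operatorname{int}U$. These calls stay inside $\Sigma$. Restrict the domain further to the inside of $\Sigma$. Its entire boundary is now higher than the current point, and it is covered by cubes with surveyed boundaries.

Survey the current pixel. Without increasing $F$, move to a point at most $5h$ above every point of the domain surveyed at tolerance $h$. Call $\mathrm{Descend}(h)$ six times. The result is lower than all those points. It therefore lies in the interior of a covering cube that is not a pixel.

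Restrict the domain to the interior of that cube, survey the boundaries of its children, and repeat with the children as the cover. The side halves in each round, so some call halts within $O(\log H)$ rounds. The new surveys cost at most $\tilde O(1)$ times the earlier survey of the first such cube. □

When a flood below enters its final phase, the enclosing procedure abandons its other work. This adds $\tilde O(T^{q+e})$ once, where $T$ is the largest tolerance used. We omit that term until the end.

#### One step

Fix a large $T$ and put
$$\ell=T^{0.94},\quad m=T^\lambda,\quad K=T^p,\quad D=T/m,\quad w_0=T^{2\rho},\quad v_0=T^{1.642}.$$
Thus $mK=T^q$, $mw_0=T^\nu$ and $m^3w_0=T^{2-q}\le T^{1.826}$.

Let $\Lambda=m^{1/I}$, where the integer $I$ is chosen later. Write $X\lesssim Y$ for $X=\tilde O(\Lambda^CY)$, where **the exponent $C$ is absolute**. Other constants may depend on $I$ and $C_0$.

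Let $x_s$ be a starting point, and put $A_k=\mathcal C(x_s;kT,c_*,R_*)$. Assume that
$$\operatorname{cap}_T(A_5)\le m^3w_0.\tag{A4}$$
In both constructions below, each move gains at least a constant times its length. Each operation examines only points within $O(T)$ of the current point $x$. We take the constant $c_*$ small and let $R_*$ exceed the radius of the whole run. Then every examined point of $S_{F(x)+2T}$ lies in $A_3$.

Tile $\mathbb R^4$ by *boxes* $Q$ of side $\ell$. Let $Q^+$ be a concentric root of side $O(\ell)$, large enough to contain the step defined below. Define the *weight* and the *score* of a box by
$$w(Q)=\operatorname{cap}_T(A_3\cap Q^+),\qquad s(Q)=\sup\{t:\operatorname{cap}_\ell(S_t\cap Q^+)\le v_0\}.$$
By (A4), nearly optimal covers of subsets of $A_5$ use cubes of side less than $\ell$. Each such cube meets $O(1)$ sets $Q^+$. Hence, for every family $\mathcal G$ of boxes,
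$$\sum_{Q\in\mathcal G}w(Q)\le C\operatorname{cap}_T\Big(A_3\cap\bigcup_{Q\in\mathcal G}Q^+\Big).\tag{A5}$$
The same argument applies with $A_5$ in place of $A_3$ and with $Q^+$ doubled.

To *inspect* $Q$ is to apply Lemma A3 in $Q^+$ with $c=0$, tolerances $\ell$ and $T$, and target $v_0$. This gives a point of value at most $s(Q)+4\ell$. By (A1), its cost from distance $R$ is
$$\lesssim T^{0.118}+T^{0.13}\,\frac{w(Q)}{m^3w_0}+\frac{R^2}{\ell^2}.\tag{A6}$$

We also need a procedure for boxes of large weight. For $1\le N\le m^3$, put
$$\beta=KN^{1/3},\quad h_0=T^b\sqrt N,\quad h_1=h_0^{1.01},\quad h_{j+1}=\min\{\Lambda h_j,\ell\}.$$
Here $h_0\le T^{0.922}$ and $T^{0.902}\le h_1<\ell$. Define procedures $X_j$ with gain $h_j$ and radius $O(h_j)$. All their preparations use coarse tolerance $T$.

- $X_1$ prepares with tolerance $h_0$, target $h_0^\nu$ and inner procedure $\mathrm{Descend}(h_0)$. It then calls $\mathrm{Cross}(h_0)$.
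- $X_{j+1}$ prepares with tolerance $h_j$, target $(\beta h_j)^{3/2}$ and inner procedure $X_j$. It then runs $\lceil h_{j+1}/h_j\rceil$ fresh floods with side and tolerance $h_j$.

Let $X(N)$ be the first of these with $h_j=\ell$. Its depth is $O(I)$.

A *step* from $x\in Q$ runs the following in parallel:

1. the flood of $Q$ with tolerance $T$, which keeps its data between visits;
2. fresh floods of $Q$ with all tolerances $2^i\ell\le T$, $i\ge0$;
3. $X(N)$ for $N=m^3$ and for all powers of two in $[1,m^3]$.

A step has gain $\ell$ and stays in $Q^+$.

**Lemma A5.**

1. *Let a family of boxes have weights at most $w_0$ and total weight $\lesssim T^\nu$. Any $n\lesssim T^{0.07}$ steps comprising all visits to these boxes cost $\lesssim T^q$ in total.*
2. *If $s(Q)\ge F(x)+j\ell$ with $j\ge4$, the step from $x\in Q$ costs $\lesssim K/j+T^{0.1}$.*
3. *Every step from $Q$ costs $\lesssim K(1+w(Q)/w_0)^{1/3}T^{0.93e}$.*

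**Proof.** (1) Sum $\Phi(w(Q),T,\ell)$ over the at most $n$ visited boxes. Use $w(Q)\le w_0$ for the first and third terms, and concavity for the others. The four sums are
$$\lesssim T^{\nu+\rho-5/2},\qquad n^{1/3}\ell^{4/3}T^{(2\nu-7)/3},\qquad T^{\nu+4\rho}\ell^{-11/2},\qquad n^{2/3}(T^{\nu-1/2}/\ell)^{1/3}.$$
The first equals $T^q$ by (4). The others are $\lesssim T^{0.136}$, $T^{0.160}$ and $T^{0.163}$.

(2) Let $h=k\ell$ be the largest available tolerance in item 2 that does not exceed $j\ell/4$. The capacity in Lemma A4 is at most $kv_0$, and $k\le T^{0.06}$. Hence
$$\Phi\le T^{0.113}/k+T^{0.155}/k^{5/3}+1+T^{0.088}\lesssim K/j+T^{0.1}.$$

(3) Take the least available $N$ with $w:=w(Q)\le Nw_0$. For $X_1$, the first and third terms of (A1) are $\lesssim T^{0.08}$ and $T^{0.14}$. By (4), the second is at most $KN^{1-\nu/2}\le\beta$. By (A2), the cost condition of Cross holds. The calls to Descend and Cross therefore cost $\tilde O(h_0^{q+e})\lesssim\beta T^{0.93e}$.

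For $X_{j+1}$, write $h=h_j$ and $v=(\beta h)^{3/2}$. Each of the first three terms of (A1) is $\lesssim\beta$:

- the first, because $h\le\beta T^{4/5}$;
- the second, because $w^2\le\beta^{5/2}h^{7/2}$, which follows from $4\rho<2.5p+3.535b$ and $2<\frac56+\frac74$;
- the third, because $\sqrt{w/v}\le T^{0.13}$.

By (A2), each subsequent flood has capacity at most $v$. Since $\beta\le T^q\le h^{1/5}$, we have $\Phi(v,h,h)\le4\beta$. The recursion multiplies these costs by the constant $20^{O(I)}$. □

#### The new Cross procedure

Put $\bar T=\Lambda T$. The cost condition of $\mathrm{Cross}(\bar T)$, with a large enough new constant, gives $\operatorname{cap}_T(A_5)\le\bar T^\nu$. This implies (A4). By (A5), the total weight of all boxes is $\lesssim mw_0$.

Take $\lceil\bar T^{1.01}/\ell\rceil\lesssim T^{0.07}$ steps. When the accumulated cost of steps from a box first exceeds $K$, inspect that box at the end of the step and move to the result. The step and the inspection count as one move. By (A6), inspections increase the total cost by a factor $\lesssim1$.

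Boxes of weight at most $w_0$ are covered by Lemma A5(1). Consider a heavier box. Its steps before the threshold cost at most $K$. Lemma A5(3) covers the step that crosses the threshold and the next eight visits. At the $j$th visit after the inspection, $s(Q)\ge F(x)+(j-5)\ell$, so Lemma A5(2) covers all later visits. The cost for this box is
$$\lesssim K\,\frac{w(Q)}{w_0}\,T^{0.93e}+T^{0.1}\cdot(\text{number of visits}).$$
The total is $\lesssim T^{q+0.93e}$.

#### The new Descend procedure

Prepare for gain $\bar T$ with tolerance $T$, target $T^{2-q}$ and inner procedure $\mathrm{Descend}(T)$. The sampling costs $\lesssim T^q$, and the inner calls cost $\tilde O(T^{q+e})$. We obtain a point $x_s$ satisfying (A4).

Fix a constant $c>0$ with $4c\operatorname{diam}Q^+\le\ell$. For $0\le i\le I$, put $L_i=\Lambda^iD$, $w_i=\Lambda^{3i}w_0$ and $R_i=C_i'L_i$, with constants $C'_i\ge2/c$.

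For each $i$, tile space by roots of side comparable to $L_i$. Each root carries $\tilde O(L_i^2/w_i)$ independent percolations, drawn and surveyed at tolerance $T$ when first needed. By (4), this has expected cost $\lesssim L_i^4/(T^2w_i)=K\Lambda^i$ per root.

Mark a surviving pixel if the estimate of $F-F(x_s)+c_*\|\cdot-x_s\|$ is at most $4T$ at one of its points in $\Omega$ within $R_*$ of $x_s$. Surviving pixels that meet $A_3$ are marked, and marked pixels meet $A_5$. A box is *hit at level $i$* if $Q^+$ meets a marked pixel of that level. By Lemma A2 and (A5), the expected number of such boxes in all of space is $\lesssim(m/\Lambda^i)^3$.

A *level-$i$ jump* from $x$ considers the boxes within distance $R_i$ that are hit at level $i$. It inspects those not inspected before. It then compares their stored inspection points with $x$, using $\varphi=F+c\|\cdot-x\|$ and accuracy $\ell$. It moves to the best one if the estimated decrease is at least $\ell$. An inspection that returned its own starting point needs no comparison, since $F(x)$ is already no larger.

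Define $Y_i$ as follows. First make a level-$i$ jump. If it has length at least $R_i/2$, return. Otherwise call $Y_{i-1}$ a total of $\lceil\Lambda\rceil$ times, or take $\lceil D/\ell\rceil$ steps if $i=0$. Choose the constants $C_i'$ successively so that these later operations move by at most $R_i/4$. Then $Y_i$ has gain $L_i$.

The new $\mathrm{Descend}(\bar T)$ calls $Y_I$ a total of $\lceil\Lambda\rceil$ times. It makes $\lesssim m/\Lambda^i$ jumps at level $i$ and $\lesssim T^{0.06}$ steps.

*Cost of the jumps.* Each jump uses $O(1)$ roots, so the percolation surveys cost $\lesssim mK$. Each box is inspected at most once. Apart from the distance terms, (A6) sums to $\lesssim m^3T^{0.118}+T^{0.13}\lesssim T^q$. The distance terms and comparisons at level $i$ cost
$$\lesssim(m/\Lambda^i)^4(L_i/\ell)^2\le m^2T^{0.12}\le T^q.$$
These are expected costs, and we make them hold with high probability by running parallel copies.

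*Effect of a jump.* Let $Q_x$ be the box of its starting point. For boxes within its range, put $s_x(Q)=s(Q)+c\,d(Q,Q_x)$, where $d$ is the distance between centers. Let $t$ be the least number such that the boxes with $s_x\le t$ have total weight greater than $w_i$. If there is none, put $t=\infty$. Call the boxes with $s_x<t$ *exceptional*. Their total weight is at most $w_i$.

If $t<\infty$, then (A5) and Lemma A2 show that some box with $s_x\le t$ is hit. This holds simultaneously for the polynomially many possible boxes $Q_x$, so adaptivity causes no difficulty. After the jump, $\varphi\le t+8\ell$.

Each subsequent step lowers $\varphi$ by at least $\ell/2$, and lower-level jumps do not raise it. If, after $j$ steps within this call of $Y_i$, the current point $x'$ is in a nonexceptional box $Q$, then
$$s(Q)\ge F(x')+(j/2-9)\ell.\tag{A7}$$
If $t=\infty$, this is trivial.

*Cost of the steps.* For a given step, let $j_i$ be the number of steps since the latest level-$i$ jump. There are three cases.

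- *The box is exceptional for some level-0 jump.* These boxes have weight at most $w_0$ and total weight $\lesssim mw_0$. Lemma A5(1) gives total cost $\lesssim T^q$.
- *It is not, and $j_0\ge36$.* By (A7) and Lemma A5(2), the step costs $\lesssim K/j_0+T^{0.1}$. The total is $\lesssim mK+T^{0.16}$.
- *It is not, and $j_0<36$.* Let $i$ be the largest index with $j_i<36$. There are $\lesssim m/\Lambda^i$ such steps. If $i=I$, or if the box is exceptional for the latest level-$(i+1)$ jump, its weight is at most $\Lambda^{3i+3}w_0$. Lemma A5(3) then gives cost $\lesssim K\Lambda^iT^{0.93e}$. Otherwise (A7) at level $i+1$ gives cost $\lesssim K$.

The total is again $\lesssim T^{q+0.93e}$.

#### Completion of the proofs

Both new procedures have radius at most a constant times their gain. Their cost is
$$\tilde O(T^{q+e}+\Lambda^CT^{q+0.93e}).$$
Take $I=\lceil C''/e\rceil$, with $C''$ absolute and large enough that $\Lambda^C\le T^{0.07e}$. The cost becomes $\tilde O(\bar T^{(q+e)/(1+\lambda/I)})$. Bounded $\bar T$ is handled by the unit steps used for $\mathsf P(1)$. This proves $\mathsf P((1-c')e)$, and hence $\mathsf P(e)$ for every $e>0$.

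For Proposition 1, run $\mathrm{Descend}(H)$ with $\Omega=\mathbb R^4$ and $e=\eta/2$, cut off at its cost bound. It cannot gain $H$, so it halts with high probability. □

For Theorem 1, suppose that stage $i$ starts with $\|\nabla F(x)\|^2\le2^i\epsilon$. Then $G$ is $1$-smooth, and (2) gives $G(0)-G^*\le36\kappa$. An accepted point has $\|\nabla G\|\le6$, so the stage ends with $\|\nabla F\|^2\le2^{i-1}\epsilon$. The repetitions and medians make its failure probability at most $4^{-i}/(C\kappa^2)$, with $C$ as large as we wish.

Even on failure, stage $i$ changes the gradient by $O(\kappa2^{i/2}\sqrt\epsilon)$. If it is the first to fail, the final squared gradient norm is therefore $O(\kappa^22^i\epsilon)$. For large $C$, failures contribute at most $\epsilon/2$ to the expectation. On success, the squared norm is at most $\epsilon/2$.

Stage $i$ uses $O\big(\kappa^{q+\eta}(i+1)(2^{-i}\sigma^2/\epsilon+\kappa)\big)$ queries. Summing over $i$ proves the theorem. □

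### Appendix A.2. Proofs of Theorem 2 and Corollary 1

We construct a descending valley that passes through nested, randomly placed rooms. In this subsection, $\lesssim$ and $\asymp$ hide only constants depending on $\eta$. Write $x=(x_1,y)\in\mathbb R\times\mathbb R^3$.

Fix $I$ with $2b^I\le\eta$, and let $H$ be large. Rooms have scales $H,H^b,\dots,H^{b^I}$. Those of the smallest scale $T_0=H^{b^I}$ are *leaves*. For a room of scale $T$, put
$$m=T^\lambda,\quad D=T/m,\quad W=Dm^{1/3},\quad R=Dm^{1/2},\quad K=T^p.$$
Primes denote the parameters of its children. By (4),
$$R'=T^\rho,\qquad R'^3=KT^{5/2},\qquad D^4=KT^2R'^2.\tag{A8}$$
Also $\sqrt T\ll W'\ll R'\ll T'\ll D$.

#### Construction

We define a *time* $t(x)$, a valley center $c(t)\in\mathbb R^3$, and a height $E(x)$. All transitions use a fixed smooth monotone step function that is constant near its endpoints. A room $v$ has an origin, whose time is $t_v$. In describing one room, we measure space and time from its origin.

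*Lanes.* Let $n=\lceil R/W\rceil$ and $J=n^3$. Let $z_0=0,\dots,z_{J-1}$ be a nearest-neighbor path through $W\{0,\dots,n-1\}^3$ that ends in the top layer. Let $z_J$ be the grid point above $z_{J-1}$. It lies in the cube $\Gamma=W([0,n-1]^2\times[n,2n-1])$.

Assign the value $2kR$ to $z_k$, the value $2JR$ to the grid points of $\Gamma$, and zero to the rest of $W\mathbb Z^3$. Interpolate by a smooth product partition of unity, each member of which equals one within sup-distance $W/4$ of its grid point. This gives a function $V(y)\ge0$ with $\max V\asymp T$.

Its $j$th derivatives, $j=1,2$, are $O(T/W^j)$ everywhere. They are $O(R/W^j)$ within $W/4$ of each segment $[z_k,z_{k+1}]$. Within $W/4$ of each $z_k$, and of $\Gamma$, the function $V$ is constant.

*Room functions.* Choose three functions of $x_1$, each zero before its rise:

- $a$ rises to $1$ on $[0,R]$ and falls to $0$ on $[7R,8R]$;
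- $r$ rises to $10R$ on $[R,2R]$;
- $u$ rises to $1$ on $[2R,3R]$. After $8R$ it falls to $0$ over a length $O(T)$, with $|u'|\max V\le1/2$.

Let $A_v=2(t_v-t_{\mathrm{parent}})$, where the parent time of the top room is zero. Let $w=\sqrt{A_v/2}$. Define
$$\tau_v=V(y)u(x_1),\qquad\chi_v=a(x_1)\,g\!\left(\frac{\|y\|-r(x_1)}{w+r(x_1)}\right).$$
Here $g(s)=1$ for $s\le0$, $g(s)=(1-s^2)^2$ on $[0,1]$, and $g(s)=0$ for $s\ge1$.

Both functions are supported in a cylinder of length $O(T)$ and radius $O(R)$. The *floor* of the room is $\{3R\le x_1\le6R,\ \|y\|\le5R\}$. On it, $\chi_v=u=1$.

*The valley.* The *interior times* of the room are $[3R,6R+2JR]$. The center $c$ is a lane position plus an offset, both initially zero. During $[4R+2kR,5R+2kR]$, for $k<J$, the lane position is $z_k$. During the next $R$ units of time it moves to $z_{k+1}$; we call this a *transfer*.

In a nonleaf room, place $\lfloor R/(4D)\rfloor$ consecutive time slots of length $4D$ in each of these $J$ lanes. There are $M\asymp m$ slots, with starting times $\theta_1<\dots<\theta_M$.

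For every power of two $s\le M$, attach independent random vectors to the nonnegative multiples of $s$. Each is uniform in a centered cube of side $c_1Ds^{1/3}$. Interpolate them linearly and sum over $s$, obtaining a function $\zeta$ on $[0,M]$. For a small constant $c_1$,
$$\|\zeta\|\le W/100,\qquad\|\zeta(j)-\zeta(j-1)\|\lesssim D.$$

During $[\theta_j,\theta_j+D]$, the offset moves along a segment to $\zeta(j)$. Child $j$ has its origin on the valley at time $\theta_j+D+\xi_j$, with $\xi_j$ independent and uniform on $[0,D]$. Thus its first coordinate, in lane $k$, is this time minus $2kR$. During its interior times, $c$ follows the child. The offset afterwards is $\zeta(j)+Z_j$, where $Z_j$ is the child's exit position.

Finally, during $[4R+2JR,5R+2JR]$, the center moves along a segment to the room's own exit position $Z$. This is independent and uniform in $\Gamma$. At all unspecified times, $c$ is constant. The children have disjoint supports, each lying on the floor, inside its own slot, and in a region where $V$ is constant.

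*The objective.* Place the top room at $(H,0)$, with $c=0$ beforehand. Choose a deterministic $T_*\asymp H$ so that all times in its support are less than $T_*-H$. Let $E_0$ be smooth and nondecreasing, with bounded first and second derivatives. Require $E_0=1$ for $t\le-1$, $E_0=1+2t$ on $[1,T_*+1]$, and $E_0$ constant after $T_*+2$. Put
$$t=x_1+\sum_v\tau_v,\qquad E=E_0(t)-\sum_vA_v\chi_v,\qquad P=\|y-c(t)\|^2.$$
With $\mathcal K=\{\|y\|\le x_1\}$, define
$$F=-t+E-\frac{(E-P)_+^2}{E}+(x_1-T_*)_+^2+\operatorname{dist}(x,\mathcal K)^2.\tag{A9}$$

**Lemma A6.** *The function $F$ is $C$-smooth and meets the PL condition with modulus $c_2/H$. Moreover, $\|\nabla F(0)\|=1$ and $F(0)-F^*\asymp H$. Every point with $F\le F^*+H$ has $\|y-Z\|\lesssim\sqrt H$, where $Z$ is the exit of the top room.*

**Proof.** *Localization.* At each point, at most one $\tau_v$ has a nonzero $x_1$-derivative. Hence $\partial_1t\ge1/2$. The amplitudes $A_v$ telescope, so $1\le E\lesssim H$ everywhere, and $E\lesssim T$ on the floor of a room of scale $T$.

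Suppose that $P<E$ and that $t(x)$ is an interior time of a room $v$ of scale $T$. We claim that
$$x\text{ lies on the floor of }v,\qquad P<E\lesssim T.\tag{A10}$$
Argue from the top room downward. The parent's bound, or $E\lesssim H$ at the top, gives $\|y-c(t)\|\ll W$. Thus $y$ is near the current lane, transfer segment or cube $\Gamma$. By the schedule, the line through $y$ attains the given time at some local $x_1\in[3R,6R]$. Since $\partial_1t>0$, that point is $x$. This proves (A10).

Consequently, on $\{P<E\}$ there are two situations. During a transfer, $t=x_1+V(y)+\text{const}$, $E=1+2(t-t_v)\ge R$, $\|c'\|\lesssim W/R$ and $\|\nabla V\|\lesssim R/W$. At all other times, $t$ depends locally only on $x_1$, with $\partial_1t\in[1/2,1]$, and $\nabla_yE$ is a nonnegative multiple of $y-c$.

*Smoothness.* The Hessian of $\tau_v$ is $O(T/W^2)=O(1)$. The Hessian of $A_v\chi_v$ is bounded, because $A_v=2w^2$, $w\ll R$ and $|g'(s)|\le4s_+$. Hence $\nabla t$ and $\nabla E$ are Lipschitz. As $E\ge0$, this also gives $\|\nabla E\|\lesssim\sqrt E$.

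On $\{P<E\}$, the first derivative of $c\circ t$ is bounded. Its second derivative is $O(1/D)$ in the innermost room for which $t$ is an interior time. By (A10), $\|\nabla P\|\lesssim\sqrt P$ and $\|\nabla^2P\|\lesssim1$ there. It follows that $(E-P)_+^2/E$ is $C^1$ with bounded Hessian almost everywhere. Its gradient is $O(\sqrt E)$. The remaining terms of (A9) are smooth with bounded constants.

*The PL condition.* We have $F^*=-T_*-1/4$. Put $s=\min\{P/E,1\}$. Then
$$\nabla\left(E-\frac{(E-P)_+^2}E\right)=2(1-s)\nabla P+s^2\nabla E.\tag{A11}$$

On $x_1\le3$, the function $F$ does not depend on $H$. By (A11), its radial derivative in $y$ is positive, except on the axis and on $\mathcal K\cap\{s=1\}$. On the axis $\partial_1F\le-1$, and on the latter set $\partial_1F=1$. So there is no critical point. Apart from the distance term, $F$ has bounded gradient here. Compactness gives $\|\nabla F\|\gtrsim1+\operatorname{dist}(x,\mathcal K)$, which suffices.

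For $x_1\ge3$, the set $\{P<E\}$ lies in $\mathcal K$. Everywhere in this half-space,
$$F-F^*\lesssim H+(x_1-T_*)_+^2+\operatorname{dist}(x,\mathcal K)^2.$$
We consider three cases.

- *$s<1$ during a transfer.* The derivative of $F$ along the bounded vector $(1-c'\cdot\nabla V,c')$ is $2s^2-1$. This gives $\|\nabla F\|\gtrsim1$ unless $s^2\in[1/4,3/4]$. In that range, put $\hat y=(y-c)/\sqrt P$. The derivative along $(-\hat y\cdot\nabla V,\hat y)$ is $4(1-s)\sqrt P\gtrsim\sqrt R$. That vector has length $O(R/W)\ll\sqrt R$, so again $\|\nabla F\|\gtrsim1$.

- *$s\le0.9$ outside transfers.* Here $\|\nabla_yF\|\ge0.4\sqrt P$. Put $g_0=-\partial_1t+2(x_1-T_*)_+$. Then $|\partial_1F-g_0|\lesssim\sqrt P+s^2\sqrt E\lesssim\sqrt P$, so $\|\nabla F\|^2\gtrsim P+g_0^2$. For $x_1\le T_*$ we have $|g_0|\ge1/2$. For $x_1>T_*$ we have $F-F^*\le g_0^2/4+2P$.

- *All remaining points, where $s>0.9$.* Where $a$ is rising, the support of $\chi_v$ has $E\ge1+A_v(1-\chi_v)\ge1+2P$, so those points do not occur. Elsewhere $\partial_1\chi_v\le C\|\nabla_y\chi_v\|$. This derivative can be positive only where $r$ is rising, and there $\nabla t=e_1$. Since $2s^2>1.6$, (A11) gives
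$$\partial_1F+C'\|\nabla_yF\|\gtrsim1+(x_1-T_*)_++\operatorname{dist}(x,\mathcal K).$$
Here we used that the distance term has gradient $(\|y\|-x_1)(-1,y/\|y\|)$ outside $\mathcal K$. For $x_1\ge T_*+1$, the quadratic term alone supplies the required slope.

In every case, $F-F^*\lesssim H\|\nabla F\|^2$.

Finally, $F(0)=0$ and $\nabla F(0)=-e_1$. If $F\le F^*+H$, then $F\ge-t$ gives $t\ge T_*-H$. At such times $c=Z$, and $F>0$ wherever $P\ge E$. Hence $P<E\lesssim H$. □

#### Resampling

Let $\omega$ denote all the random variables in the construction. A room of scale $T$ contains $\asymp(T/T_0)^q$ leaves, because $m=(T/T')^q$.

Choose a leaf $i$ uniformly, and let $t^{(i)}$ be the start of its interior times. Form $\omega'$ by resampling the exits of $i$ and of all its ancestors. In each ancestor whose $j$th child contains or equals $i$, also resample:

- all variables of the later children, including their delays $\xi$;
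- the vectors of spacing $s$ at positions at least $j+s$, for every $s$.

Given $i$, the pair $(\omega,\omega')$ is exchangeable. The two objectives agree on the common set $\{t\le t^{(i)}\}$. The two exits of the top room are independent.

**Lemma A7.** *There are functions $\mathcal E_{\omega,i}\ge0$ with*
$$\|\nabla F_\omega-\nabla F_{\omega'}\|^2\le\mathcal E_{\omega,i}+\mathcal E_{\omega',i},\qquad\mathbb E[\mathcal E_{\omega',i}(x)\mid\omega]\lesssim H^{-q+\eta}$$
*for every $x$ and $\omega$. The expectation is over $i$ and $\omega'$.*

**Proof.** By (A9), it suffices to take a constant times
$$\sum_{v:\,t_v>t^{(i)}}\big(\|\nabla\tau_v\|^2+\|A_v\nabla\chi_v\|^2\big)+E\,\mathbf 1\{P<E,\ t>t^{(i)}\}.\tag{A12}$$
Only $I+1$ rooms can overlap at a point.

We first bound the integral of the terms belonging to one room of scale $T$, including its descendants and the valley during its interior times. Leave out its outer term $\|A_v\nabla\chi_v\|^2$ for the moment. We claim that the integral is $O(T^4)$.

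The term $\tau_v$ contributes $O((T/W)^2R^3T)=O(T^4)$. By (A10), the valley contributes $O(T\cdot T^{3/2}\cdot T)$. The outer term of a child is at most $C A^2/(w+r)^2$, in that child's parameters, on the set $\{\|y\|\lesssim w+r,\ 0\le x_1\le8R'\}$. Its integral is $O(T^2R'^2)$. Since $T'^4\le T^2R'^2$ and $mT^2R'^2\le T^4$, the claim follows by induction.

Thus all the terms of one child, including its outer term, have integral $O(T^2R'^2)$. Within a fixed slot, the child's amplitude varies by at most a constant factor. We may therefore bound these terms by a function, translated to the child's origin, whose shape is independent of that origin.

Now fix a nonleaf room $v$ of scale $T$, and suppose that $i$ belongs to its $j$th child. For real $k\in[j+1,M]$, the resampled $\zeta(k)$ has conditional density
$$\lesssim\frac1{D^3(k-j)}.\tag{A13}$$
Indeed, take the largest spacing $s\le\max\{1,(k-j)/2\}$. The vectors interpolated at $k$ are resampled, and one of them has coefficient at least $1/2$.

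Fix $x$ on the floor of $v$. Its time, computed without the descendants of $v$, determines the last slot $k$ that has started. Put $k=M+1$ from the final move onward. Among the resampled children, only child $k$, with $j<k\le M$, can contribute at $x$. By (A13) and the uniform delay, its origin has density $\lesssim1/(D^4(k-j))$. Its expected contribution is therefore
$$\lesssim\frac{T^2R'^2}{D^4(k-j)}=\frac1{K(k-j)}.$$

Next consider the valley after $t^{(i)}$, at interior times of $v$ that are not interior times of a child. It contributes $O(T)$, and only when $k\ge j$ and $y$ is within $O(\sqrt T)$ of one of at most three centers. These are the moving center, the entry of child $k$ if $k>j$, and the center with offset $\zeta(k)+Z_k$. The interpolation coefficient of a moving center is determined by $x$.

Each center has density $\lesssim1/(R'^3(1+k-j))$. This follows from (A13), from the uniform exit $Z_j$ when $k\le j+1$, and from $R^3\ge mR'^3$ in the final move. By (A8), the expected contribution is $\lesssim1/(K(1+k-j))$.

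Averaging over $j$ gives $O(\log H/(mK))=O(T^{-q}\log H)$. At each scale, $x$ lies on the floor of at most one room of $\omega$. That room contains $i$ with probability $\asymp(T/H)^q$. Each nonleaf scale therefore contributes $O(H^{-q}\log H)$.

The valley inside leaf $i$ contributes $O(T_0(T_0/H)^q)$. After the interior times of the top room, the valley contributes $O(H^{5/2}/R^3)=O(H^{-q})$. Since $T_0^2\le H^\eta$, the lemma follows. □

#### Completion of the proofs

Let the noise have covariance $\varsigma^2I$. Let $f_k,f_k'$ be the densities of the first $k$ observations, together with the method's internal randomness, under $\omega$ and $\omega'$. We show that their total variation distance satisfies
$$\operatorname{TV}(f_N,f_N')^2\le\frac2{\varsigma^2}\sum_{k<N}\int\min\{f_k,f_k'\}\,\|\nabla F_\omega-\nabla F_{\omega'}\|^2(x^{k+1}),\tag{A14}$$
where $x^{k+1}$ is the next query.

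Under the equal mixture, $\pi_k=f_k/(f_k+f_k')$ is a martingale. Let $\delta$ be the squared gradient difference at the next query, divided by $\varsigma^2$. The $\chi^2$-divergence between the two Gaussian answers is $e^\delta-1$. So the conditional variance of the next increment is at most
$$\min\{\pi_k(1-\pi_k),\ 2\pi_k^2(1-\pi_k)^2(e^\delta-1)\}\le\pi_k(1-\pi_k)\,\delta.$$
The mixture density times $\pi_k(1-\pi_k)$ is at most $\min\{f_k,f_k'\}/2$. Since $\operatorname{TV}^2\le4\,\mathbb E(\pi_N-1/2)^2$, we obtain (A14).

Insert Lemma A7 into (A14). Pair $\mathcal E_{\omega',i}$ with $f_k$, and pair $\mathcal E_{\omega,i}$ with $f_k'$. By exchangeability,
$$\mathbb E\operatorname{TV}^2\lesssim NH^{-q+\eta}/\varsigma^2.$$
Suppose that the method finds a point with $F\le F^*+H$ with probability at least $3/4$ on every instance. The two top exits are independent and uniform in a cube of side much larger than $\sqrt H$. By Lemma A6, the two success sets are disjoint with probability $1-o(1)$, and then $\operatorname{TV}\ge1/2$. Hence
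$$N\gtrsim H^{q-\eta}\varsigma^2.\tag{A15}$$

For Theorem 2, use $\tilde F(x)=(C\gamma^2/L)F(Lx/(C\gamma))$, with $H=c_2\kappa/C$ and $\gamma^2=2\epsilon/c_2$. This function is $L$-smooth, has PL modulus $\mu$, and satisfies $\|\nabla\tilde F(0)\|^2=\gamma^2\le\epsilon_0$. The accuracy $\epsilon/(2\mu)$ corresponds to $H/4$, and $\varsigma^2=\sigma^2/(4\gamma^2)$. Markov's inequality and (A15) prove the theorem. □

For the lower bound in Corollary 1, use the same $\gamma$, and let $H$ be a small multiple of $L\Delta/\epsilon$. By Lemma A6, the initial gap is at most $\Delta$, and $\|\nabla\tilde F\|^2\le\epsilon$ implies $F\le F^*+H$. So (A15) applies. The upper bound is Proposition 1, rescaled with $\gamma=\sqrt\epsilon/4$ and $H=17L\Delta/\epsilon$. □
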